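# Sharp Limits of Tensor-Based Regression and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the rank factor in the excess risk bounds of Wimalawarne, Tomioka and Sugiyama (2015) can be improved. For Gaussian covariates with $K$ modes and $N$ entries, their bound for the scaled latent trace norm asks for about $N\min_k r_k/n_k$ samples, where $r_k$ and $n_k$ are the rank and dimension of mode $k$. We first replace $\min_k r_k/n_k$ by the normalized *G-stable rank* $\rho$ from invariant theory, which can be smaller by an unbounded factor. We then prove that every tensor, in a suitable mode-wise basis, needs about $\rho N$ samples in regression, whichever overlapped or latent norm is used and however it is tuned. The constant in this threshold is exact. Finally, we show that classification has a lower limit, of order $(\rho^2+\rho/K)N$. Logistic regression with the scaled latent trace norm attains it on tensors with flat spectra, while overlapped and single-mode norms still need order $\rho N$.

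## 1 Introduction

Video sequences, multichannel brain recordings and many other data have several modes, so a linear predictor for them is itself a tensor. An unstructured predictor with $N$ entries needs about $N$ training samples. A common way to use fewer is to penalize the trace norms of its unfoldings. The standard choices are the *overlapped trace norm* (Liu et al., 2009), the *latent trace norm* (Tomioka and Suzuki, 2013) and the *scaled latent trace norm* (Wimalawarne et al., 2014).

Wimalawarne et al. (2015) analyzed all three in regression and classification. When no mode is longer than $\sqrt N$, their best excess risk bound for $m$ samples is the one for the scaled latent norm, of order $\sqrt{(N/m)\min_k r_k/n_k}$. They gave no lower bound, and they used the same analysis for both tasks.

The closest lower bounds concern exact recovery. Mu et al. (2014) showed that the overlapped norm can need order $rn^{K-1}$ measurements when all dimensions are $n$ and all ranks are $r$. Oymak et al. (2015) and Kliesch et al. (2019) studied sums and maxima of norms more generally. If all ranks are small, square unfoldings or nonconvex methods do better (Mu et al., 2014; Han et al., 2022). These results do not identify which notion of rank governs mode-wise regularization, or whether classification obeys the same limit.

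Multilinear ranks are unchanged by an invertible change of basis in each mode, such as whitening the channels of a recording. We therefore look for the best rank factor with the same invariance, and obtain three results.

1. The optimal factor is the G-stable rank $\rho$ of Derksen (2022). It gives an excess risk bound of order $\sqrt{\rho N/m}$, which is attained for every tensor in some basis.
2. In regression, no choice of norm, mode weights or regularization parameter beats the sample size $\rho N$. An explicit convex program meets this threshold with constant one on the limiting hard instances.
3. In classification, the limit is $(\rho^2+\rho/K)N$, and the scaled latent norm attains it on tensors with flat spectra. For rank-one tensors with $K\ge n$, the sample size falls from order $n^{K-1}$ to $n^{K-2}$.

Section 2 sets up the estimators, and Section 3 connects the latent norms to the G-stable rank. Section 4 states the risk bounds, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

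### Notation

Tensors lie in $\mathbb R^{n_1\times\cdots\times n_K}$, and $N=\prod_k n_k$. The mode-$k$ unfolding of $W$ is $W_{(k)}$, and $\Sigma_k(W)=W_{(k)}W_{(k)}^\top$. For symmetric matrices $D=(D_1,\dots,D_K)$, the Kronecker sum is $H_DW=\sum_k W\times_kD_k$. It satisfies $\langle W,H_DW\rangle=\sum_k\operatorname{tr}(D_k\Sigma_k(W))$.

The *orbit* $\mathcal O(T)$ consists of all $(A_1\otimes\cdots\otimes A_K)T$ with real invertible $A_k$. The tensor $G$ has independent standard Gaussian entries. The letter $C$ denotes absolute constants, which in particular do not depend on $K$.

## 2 Learning with Tensor Regularization

### 2.1 Problem Formulation

We observe independent, identically distributed pairs $(X_i,y_i)$, $i=1,\dots,m$. As in the analysis of Wimalawarne et al. (2015), the entries of $X_i$ are independent standard Gaussians and there is no bias term. For a loss $l$, put
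$$\hat R(W)=\frac1m\sum_{i=1}^m l(\langle W,X_i\rangle,y_i),\qquad R(W)=\mathbb E\,\hat R(W).$$
For a norm $\Omega$ and $\lambda>0$, the learning problem is
$$\min_W\ \hat R(W)+\lambda\,\Omega(W).\tag{1}$$

We call $\hat W$ *$\Omega$-minimal* if $\Omega(\hat W)\le\Omega(W)$ whenever $\hat R(W)\le\hat R(\hat W)$. Solutions of (1) and minimum-norm interpolants are $\Omega$-minimal. So are minimizers of $\hat R$ over a norm ball, when ties are broken by the smaller norm.

### 2.2 Weighted Latent Trace Norms

For positive weights $\alpha_1,\dots,\alpha_K$, the weighted latent norm and its dual are
$$\|W\|_\alpha=\inf_{W^{(1)}+\cdots+W^{(K)}=W}\sum_k\sqrt{\alpha_k}\,\|W^{(k)}_{(k)}\|_{\rm tr},\qquad \|Z\|_{\alpha^*}=\max_k\frac{\|Z_{(k)}\|_{\rm op}}{\sqrt{\alpha_k}}.$$
The choice $\alpha_k=1$ gives $\|\cdot\|_{\rm latent}$. The choice $\alpha_k=1/n_k$ gives $\|\cdot\|_{\rm scaled}$, whose dual we write as $\|\cdot\|_*$.

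### 2.3 Admissible Norms

We call a norm $\Omega$ *admissible* if, after multiplication by a positive constant,
$$\|W\|_{\rm scaled}\le\Omega(W)\le\|W\|_{\rm F}\quad\text{for all }W.\tag{2}$$
We always use this normalization. We say that $\Omega$ is of *overlapped type* if in addition $\Omega(W)\ge\min_k\|W_{(k)}\|_{\rm tr}/\sqrt{n_k}$.

Both classes are closed under convex combinations and maxima. The Frobenius norm and each $\|W_{(k)}\|_{\rm tr}/\sqrt{n_k}$ are of overlapped type, hence so is every weighted overlapped norm. Every weighted latent norm satisfies (2) after division by $\min_k\sqrt{\alpha_kn_k}$.

A *regularized estimator* is any rule whose output is $\Omega$-minimal for some admissible $\Omega$. The norm and its tuning may depend on the data, and even on the true tensor. This includes cross validation over modes.

## 3 Latent Trace Norms and the G-Stable Rank

A tuple $D$ of positive semidefinite matrices *covers* $W$ if $W$ lies in the sum of the eigenspaces of $H_D$ with eigenvalues at least one. In the eigenbases of the $D_k$, this assigns a weight to each slice so that every nonzero entry receives total weight at least one. Define
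$$c_\alpha(D)=\sum_k\alpha_k\operatorname{tr}D_k,\qquad \operatorname{rk}_\alpha(W)=\inf\{c_\alpha(D):D\text{ covers }W\}.$$
This is the G-stable rank in its linear programming form (Derksen, 2022, Theorem 2.4 and Section 4). We write $\operatorname{rk}(W)$ when $\alpha_k=1$, and $\rho(W)$ when $\alpha_k=1/n_k$.

The projection onto the column space of a single unfolding gives a cover. Therefore
$$\operatorname{rk}(W)\le\min_kr_k,\qquad\rho(W)\le\min_kr_k/n_k.$$

Wimalawarne et al. (2015) bound the latent norms by multilinear ranks. The next theorem gives the best invariant replacement for those inequalities.

**Theorem 1.** *For every nonzero tensor $T$ and all positive weights, $\operatorname{rk}_\alpha$ is constant on $\mathcal O(T)$, and*
$$\sup_{W\in\mathcal O(T)}\frac{\|W\|_\alpha^2}{\|W\|_{\rm F}^2}=\sup_{W\in\mathcal O(T)}\frac{\|W\|_{\rm F}^2}{\|W\|_{\alpha^*}^2}=\operatorname{rk}_\alpha(T).\tag{3}$$

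Over $\mathbb C$, the second equality is Theorem 5.2 of Derksen (2022); see also Sakabe et al. (2026). Our addition is the first equality, and Appendix A proves both over $\mathbb R$. Gryak et al. (2023) used stable ranks to motivate denoisers of latent-norm type, which they evaluated experimentally.

## 4 Theoretical Risk Analysis

From now on we assume $2\le n_k\le\sqrt N$. For $W\ne0$ put
$$\tau(W)=\|W\|_{\rm F}^2/\|W\|_*^2\in[1/\max_kn_k,\ 1].$$
By Theorem 1, the supremum of $\tau$ over $\mathcal O(T)$ is $\rho(T)$. A lower bound in terms of $\tau$ thus gives a lower bound in terms of $\rho$ on every orbit.

### 4.1 Excess Risk and Regression

We first improve Theorems 2 and 3 of Wimalawarne et al. (2015), stating the upper bound in expectation.

**Theorem 2.** *Let $\|W^0\|_{\rm F}\le B$, and let $\hat W$ minimize $\hat R$ subject to $\|W\|_\alpha\le B\sqrt{\operatorname{rk}_\alpha(W^0)}$.*

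*(a) If $l$ is $\Lambda$-Lipschitz in its first argument and $R(0)$ is finite, then*
$$\mathbb E R(\hat W)-R(W^0)\le2\Lambda B\sqrt{\frac{\operatorname{rk}_\alpha(W^0)}m}\ \mathbb E\|G\|_{\alpha^*}.$$
*For the scaled latent norm, this is at most $6\Lambda B\sqrt{\rho(W^0)N/m}$.*

*(b) For the scaled latent norm, every nonzero orbit contains a tensor $W^0$ with $\|W^0\|_{\rm F}=B$ and the following property. For each $m\ge\rho(W^0)N$, there is a distribution of binary labels under which the loss $l(z,y)=-yz$ gives*
$$R(\hat W)-R(W^0)\ge\tfrac18B\sqrt{\rho(W^0)N/m},$$
*with probability tending to one as $\sum_kn_k/\sqrt N\to0$.*

Changing the norm or its tuning cannot reduce the required sample size, even without noise.

**Theorem 3.** *Let $y_i=\langle W^0,X_i\rangle$ with $W^0\neq0$, and suppose $l(z,y)\ge l(y,y)$ for all $z,y$. Every regularized estimator satisfies*
$$\mathbb E\|\hat W-W^0\|_{\rm F}\ge\|W^0\|_{\rm F}\left(1-\sqrt{\frac m{\tau(W^0)N}}\right).$$

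For the absolute loss, the excess risk here equals $\sqrt{2/\pi}\,\|\hat W-W^0\|_{\rm F}$. The interpolant of minimum scaled latent norm falls under both theorems. For this estimator and every nonzero $T$, we obtain
$$1-\sqrt{\frac m{\rho(T)N}}\ \le\sup_{W^0\in\mathcal O(T)}\frac{\mathbb E\|\hat W-W^0\|_{\rm F}}{\|W^0\|_{\rm F}}\le\ 8\sqrt{\frac{\rho(T)N}m}.$$
Thus the scaling $1/\sqrt{n_k}$ gives the optimal sample size for constant accuracy on all orbits at once, up to an absolute factor.

The value $\rho(T)=1$ occurs exactly when $T$ is semistable for $\prod_k\mathrm{SL}_{n_k}$, that is, when it lies outside Hilbert's null cone (Derksen, 2022, Proposition 2.6). On such an orbit, relative error $\varepsilon$ requires $(1-\varepsilon)^2N$ samples.

Next we show that the constant in the threshold of Theorem 3 cannot be improved.

**Theorem 4.** *Fix $K\ge3$, $\varepsilon>0$ and a nonzero $T\in(\mathbb R^r)^{\otimes K}$, and put $q=\operatorname{rk}(T)$. Let $\theta$ be a limit of unit tensors approaching the second supremum in (3), with $\alpha_k=1$. Pad $\theta$ with zeros to size $n\times\cdots\times n$, let $y_i=\langle\theta,X_i\rangle$, and use the squared loss. The following hold with probability tending to one as $n\to\infty$.*

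*(a) If $m\le(1-\varepsilon)qn^{K-1}$, no regularized estimator returns $\theta$.*

*(b) If $m\ge(1+\varepsilon)qn^{K-1}$, then $\theta$ is the unique interpolant minimizing the admissible norm $\|W\|_{\rm latent}+n^{-1/4}\sum_k\|W_{(k)}\|_{\rm tr}$.*

### 4.2 Classification

Let $\|\theta\|_{\rm F}=1$, $y_i=\operatorname{sign}\langle\theta,X_i\rangle$ and $l(z,y)=\ell(yz)$ with $\ell$ convex. The misclassification probability $\operatorname{err}(W)$ is the angle between $W$ and $\theta$ divided by $\pi$, and $\operatorname{err}(0)=1/2$. Put
$$\tau=\tau(\theta),\qquad m_*=(\tau^2+\tau/K)N.$$

**Theorem 5.** *Every regularized estimator satisfies*
$$\mathbb E\operatorname{err}(\hat W)\ge\frac12-C\left(\frac{\sqrt m+\sum_kn_k}{\sqrt{m_*}}\right)^{1/2}.$$
*If it uses only norms of overlapped type, the same bound holds with $\tau N$ in place of $m_*$.*

The first threshold can be much smaller than the regression threshold $\tau N$. It is attained by the logistic estimator of Wimalawarne et al. (2015). Let $\ell(z)=\log(1+e^{-z})$, and for $\gamma>0$ consider
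$$\hat W\in\arg\min\{\|W\|_{\rm scaled}:\hat R(W)\le\ell(\gamma)\}.\tag{4}$$
By Lagrange duality, this is (1) parametrized by the training loss instead of $\lambda$. For $\gamma=\infty$ we use the hard-margin constraints $y_i\langle W,X_i\rangle\ge1$.

**Theorem 6.** *Let $n_k=n$, and suppose every unfolding of $\theta$ has $r$ equal nonzero singular values, so that $\tau=\rho(\theta)=r/n$. If $m_*\le m\le\tau N/100$ and $N^{-1/10}\le\gamma\le\infty$, then every solution of (4) satisfies*
$$\operatorname{err}(\hat W)\le3\sqrt{m_*/m}$$
*with probability tending to one as $N\to\infty$. The convergence is uniform in the other parameters.*

Suppose $K\to\infty$, $r/n\to0$ and $m_*\ll m\ll\tau N$. Then the latent classifier has vanishing error. At the same sample size, every overlapped or single-mode classifier has error tending to $1/2$, and no regularized regression estimator asymptotically improves on the zero tensor.

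The reason is that the latent norm can spread the signal over $K$ components whose noise is only weakly correlated. Their sum points in the right direction, although its length is far too small. Only regression is hurt by the wrong length.

## 5 Examples

### 5.1 A Fractional Threshold

Let
$$\theta=(e_2\otimes e_1\otimes e_1+e_1\otimes e_2\otimes e_1+e_1\otimes e_1\otimes e_2)/\sqrt3.$$
All its multilinear ranks are two. The matrices $D_k=e_1e_1^\top/2$ cover it, and $\|\theta_{(k)}\|_{\rm op}^2=2/3$. Hence $\operatorname{rk}(\theta)=3/2$, as computed by Derksen (2022).

By Theorem 4, the best admissible norm recovers $\theta$ at the sharp threshold $\frac32n^2$. In comparison, the lower bound of Mu et al. (2014) for every weighted overlapped norm is asymptotic to $\min_k\|\theta_{(k)}\|_{\rm tr}^2\,n^2\approx1.94n^2$.

### 5.2 Polynomials of Bounded Total Degree

The *slice rank* is the least value of $\sum_k\operatorname{rank}W^{(k)}_{(k)}$ over decompositions $W=\sum_kW^{(k)}$. Such sums already appear in Tomioka and Suzuki (2013). The G-stable rank can be much smaller than this quantity too.

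Index each mode by $0,\dots,n-1$, and let $W$ be supported on $\sum_ki_k\le n-1$. These are the coefficient tensors of polynomials of total degree below $n$. With $L=\lceil2(n-1)/K\rceil$, give slice $i$ in each mode the weight $\frac2K(1-i/L)_+$. Every supported entry receives weight at least $\frac2K(K-(n-1)/L)\ge1$, and the weights sum to $L+1$. So $\operatorname{rk}(W)\le2$ when $K\ge2n$.

Now take the indicator tensor of $\sum_ki_k=n-1$. All its multilinear ranks are $n$. Its support is an antichain, so its slice rank is the least number of slices covering that support (Sawin and Tao, 2016). This number is $n$. Indeed, fewer slices would give a nonzero polynomial of degree below $n$ vanishing at all the Lagrange interpolation nodes of degree $n-1$ on a simplex.

Bounds based on multilinear or slice rank therefore ask for order $N$ samples. For $K\ge 2n$, Theorem 2 needs only order $N/n$.

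## 6 Conclusion and Future Work

The G-stable rank is the optimal invariant rank factor for regression with mode-wise trace norms. Classification can use fewer samples by a further factor of order $\min(K,1/\rho)$, and norms of overlapped type cannot obtain this gain.

Both gains grow with the order of the tensor. For fixed $K$, the classification gain is a constant factor, and $\operatorname{rk}$ is within a factor $K/2$ of the slice rank (Derksen, 2022). Our lower bounds concern regularized estimators as defined in Section 2.3, not arbitrary algorithms. We leave open whether the exact constant in Theorem 4 can be attained over a whole orbit, and what the classification threshold is when the spectra are not flat.

## Appendix A

In this appendix we prove Theorem 1. We start from a version of the variational formula for the trace norm (Argyriou et al., 2008).

**Lemma 1.** *For positive semidefinite $D_1,\dots,D_K$ and any tensor $Y$,*
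$$\|H_DY\|_\alpha^2\le c_\alpha(D)\,\langle Y,H_DY\rangle.$$

*Proof.* If $\|Z\|_{\alpha^*}\le1$, then $\Sigma_k(Z)\preceq\alpha_kI$, so $\langle Z,H_DZ\rangle\le c_\alpha(D)$. Apply the Cauchy–Schwarz inequality to $\langle Z,H_DY\rangle$ and maximize over $Z$. ∎

*Proof of Theorem 1.* Let $D$ cover $T$, and work in eigenbases of the $D_k$ with decreasing eigenvalues. Factor $A_k=Q_kR_k$ with $Q_k$ orthogonal and $R_k$ upper triangular. The map $\bigotimes_kR_k$ preserves the span of the basis tensors of weight at least one. Hence $(Q_kD_kQ_k^\top)_k$ covers $(\bigotimes_kA_k)T$ at the same cost. This proves invariance.

If $D$ covers $W$, then $W=H_DY$ for some $Y$ with $\langle Y,H_DY\rangle\le\|W\|_{\rm F}^2$. Duality and Lemma 1 give
$$\frac{\|W\|_{\rm F}^2}{\|W\|_{\alpha^*}^2}\le\frac{\|W\|_\alpha^2}{\|W\|_{\rm F}^2}\le\operatorname{rk}_\alpha(W).$$

Let $s$ be the second supremum in (3), and normalize $\|T\|_{\rm F}=1$. It remains to construct a cover of cost $s$. We use a scaling iteration in the spirit of Bürgisser et al. (2018).

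Fix $0<\eta<\min_k\alpha_k$, put $\beta=1-\eta/\min_k\alpha_k$, and start from $A_k=I$. For the current $W=(\bigotimes_kA_k)T$, there are a mode $k$ and a unit vector $u$ with $\|u^\top W_{(k)}\|^2\ge\alpha_k\|W\|_{\rm F}^2/s$. Replace $A_k$ by $\exp(-\eta uu^\top/(2\alpha_k))A_k$. This multiplies $\|W\|_{\rm F}^2$ by at most
$$1-(1-e^{-\eta/\alpha_k})\alpha_k/s\le e^{-\eta\beta/s},$$
and it increases $-\sum_k\alpha_k\log\det(A_k^\top A_k)$ by $\eta$.

After $J$ steps, each $A_k$ is an invertible contraction. So $A_k^\top A_k=e^{-J\eta D_k}$ with $D_k\succeq0$ and $c_\alpha(D)=1$, and
$$\langle T,e^{-J\eta H_D}T\rangle\le e^{-J\eta\beta/s}.$$
Jensen's inequality for the spectral measure of $H_D$ at $T$ gives $\langle T,e^{-xH_D}T\rangle\le e^{-x\beta/s}$ for $0<x\le J\eta$.

Let $\eta\to0$ and $J\eta\to\infty$. By compactness, $D$ converges along a subsequence. The limit satisfies $\langle T,e^{-xH_D}T\rangle\le e^{-x/s}$ for all $x>0$. Thus $T$ has no component with eigenvalue below $1/s$, and $sD$ is the required cover. ∎

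## Appendix B

In this appendix we prove the results of Section 4. We use Gaussian concentration for Lipschitz functions. We also use that the extreme singular values of a $p\times p'$ standard Gaussian matrix, $p\le p'$, have expectations in $[\sqrt{p'}-\sqrt p,\sqrt{p'}+\sqrt p]$ (Davidson and Szarek, 2001).

For a unit tensor $\theta$, write $\tau=\tau(\theta)$ and $M_k=n_k\Sigma_k(\theta)$. Then $0\preceq M_k\preceq I/\tau$ and $\operatorname{tr}M_k=n_k$. Put $g=G/\sqrt N$ and $\kappa=\sqrt{2/\pi}$.

**Lemma 2.** *Let $\Gamma=\bigotimes_k\Gamma_k$ with deterministic $0\preceq\Gamma_k\preceq I$. There are random variables $\Delta_k\ge0$ with $\mathbb E\Delta_k\le Cn_k/\sqrt N$ such that $n_k\|g_{(k)}\|_{\rm op}^2\le1+\Delta_k$ and, for all $|x|\le\sqrt\tau$ and $|x'|\le1$,*
$$n_k\Sigma_k(x\theta+x'\Gamma g)\preceq x^2M_k+x'^2\Gamma_k^2+\Delta_kI.\tag{5}$$
*In particular, taking $\Gamma=I$, every $W$ satisfies*
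$$\tau\langle\theta,W\rangle^2+\langle g,W\rangle^2\le\Big(1+\sum_k\Delta_k\Big)\|W\|_{\rm scaled}^2.\tag{6}$$

*Proof.* Write $(\Gamma g)_{(k)}=\Gamma_kg_{(k)}\Gamma_{-k}$, where $\Gamma_{-k}$ is the Kronecker product of the other factors. Expanding the left side proves (5) with
$$\Delta_k=(n_k\|g_{(k)}\|_{\rm op}^2-1)_++2\sqrt\tau\,n_k\|\theta_{(k)}\Gamma_{-k}g_{(k)}^\top\|_{\rm op}.$$
The first term has expectation at most $Cn_k/\sqrt N$. The matrix $\theta_{(k)}\Gamma_{-k}$ has rank at most $n_k$ and norm at most $(\tau n_k)^{-1/2}$. By rotation invariance, the second term has expectation at most $4n_k/\sqrt N$.

If $x^2/\tau+x'^2=1$, then (5) with $\Gamma=I$ gives $\|x\theta+x'g\|_*^2\le1+\sum_k\Delta_k$. Pairing with $W$ and maximizing over $(x,x')$ gives (6). ∎

Suppose that binary labels depend on the covariates only through $\langle\theta,X_i\rangle$. Put $s_i=y_i\langle\theta,X_i\rangle$, $\bar s=\frac1m\sum_is_i$ and $\bar X=\frac1m\sum_iy_iX_i$. The components of the $y_iX_i$ orthogonal to $\theta$ are standard Gaussian and independent of $s$. Adding an independent Gaussian coordinate along $\theta$, we can write
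$$\sqrt{m/N}\,\bar X=\beta\theta+g,\qquad\beta=(\sqrt m\,\bar s-\langle G,\theta\rangle)/\sqrt N.\tag{7}$$

*Proof of Theorem 2.* (a) Let $B_0$ be the constraint radius. By Theorem 1, $W^0$ is feasible. The expected excess risk is therefore at most $\mathbb E\sup_{\|W\|_\alpha\le B_0}(R-\hat R)(W)$. Symmetrization and contraction (Ledoux and Talagrand, 1991), as in Lemma 1 of Wimalawarne et al. (2015), bound this by $2\Lambda B_0\mathbb E\|G\|_{\alpha^*}/\sqrt m$. For the scaled norm,
$$\mathbb E\|G\|_*\le\sqrt N+\max_kn_k+\sqrt{2\max_kn_k\log K}\le3\sqrt N,$$
because $2\log K\le2^{K/2}\le\sqrt N$.

(b) Choose a unit $\theta$ in the orbit with $\tau\ge0.99\rho$, and set $W^0=B\theta$. Let $\mathbb E[y\mid X]=p\operatorname{sign}\langle\theta,X\rangle$, where $p\kappa=\frac14\sqrt{\tau N/m}$. Then $R(W)=-p\kappa\langle\theta,W\rangle$, and $\beta/\sqrt\tau=1/4+o(1)$ in probability.

The estimator maximizes $\langle\beta\theta+g,W\rangle$ over a set containing the Frobenius ball of radius $B_0=B\sqrt\rho$. Put $x=\sqrt\tau\langle\theta,\hat W\rangle/B_0$ and $x'=\langle g,\hat W\rangle/B_0$. Optimality and (6) give
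$$x/4+x'\ge1-o(1),\qquad x^2+x'^2\le1+o(1).$$
Hence $x\le8/17+o(1)$, so $\langle\theta,\hat W\rangle\le0.48B$ with probability tending to one. The excess risk is then at least $0.52\,p\kappa B\ge\frac18B\sqrt{\rho N/m}$. ∎

*Proof of Theorem 3.* We use the comparison point of Oymak et al. (2015). Let $P$ be the orthogonal projection onto the span of the covariates. Since $PW^0$ interpolates the data, minimality and (2) give
$$\|\hat W\|_{\rm scaled}\le\Omega(\hat W)\le\Omega(PW^0)\le\|PW^0\|_{\rm F}.$$
Pairing $W^0-\hat W$ with $W^0/\|W^0\|_{\rm F}$ yields
$$\|\hat W-W^0\|_{\rm F}\ge\|W^0\|_{\rm F}-\|PW^0\|_{\rm F}/\sqrt{\tau(W^0)}.\tag{8}$$
This holds simultaneously for all regularized estimators. By rotation invariance, $\mathbb E\|PW^0\|_{\rm F}^2\le(m/N)\|W^0\|_{\rm F}^2$, which finishes the proof. ∎

*Proof of Theorem 4.* By Theorem 1, continuity and duality, $\max_k\|\theta_{(k)}\|_{\rm op}=q^{-1/2}$ and $\|\theta\|_{\rm latent}=\sqrt q$. In particular $\tau=q/n$.

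(a) The variable $\|P\theta\|_{\rm F}^2$ has a beta distribution with mean $m/N\le(1-\varepsilon)\tau$ and variance at most $2m/N^2$. It is below $\tau$ with probability tending to one, and (8) applies.

(b) Let $\Omega$ be the stated norm and put $d=\mathbb E\operatorname{dist}(G,\operatorname{cone}\partial\Omega(\theta))^2$. If $m>d+1$, recovery is exact with probability at least $1-\exp(-(\sqrt{m-1}-\sqrt d)^2/2)$ (Chandrasekaran et al., 2012, Section 3). It suffices to show $d\le(q+o(1))n^{K-1}$.

For a set $S$ of modes, let $G_S$ retain the entries whose index is at most $r$ exactly in the modes of $S$. Assign each $S$ with $1\le|S|\le K-2$ to a mode outside $S$. Let $E_k$ be the sum of the blocks assigned to mode $k$. Its mode-$k$ unfolding is a Gaussian matrix with $n-r$ nonzero rows and $O(n^{K-2})$ nonzero columns. Therefore
$$\lambda=\max_k\max\big\{\|(G_\emptyset)_{(k)}\|_{\rm op},\ n^{1/4}\|(E_k)_{(k)}\|_{\rm op}\big\}$$
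satisfies $\mathbb E\lambda^2\le(1+o(1))n^{K-1}$.

In every unfolding, $G_\emptyset$ and $\theta$ occupy disjoint rows and disjoint columns. So $\sqrt q\,\theta+G_\emptyset/\lambda$ is a subgradient of the latent norm at $\theta$. The same disjointness holds for $E_k$ and $\theta$ in mode $k$. So $U_k+n^{1/4}E_k/\lambda$ is a subgradient of the mode-$k$ trace norm, where $U_k$ is the refolded polar factor of $\theta_{(k)}$ and $\|U_k\|_{\rm F}\le\sqrt r$. Consequently
$$\lambda\Big(\sqrt q\,\theta+n^{-1/4}\sum_kU_k\Big)+G_\emptyset+\sum_kE_k\in\lambda\,\partial\Omega(\theta).$$
The remaining blocks of $G$ contain $O(n)$ entries. Hence $\sqrt d\le(\sqrt q+o(1))n^{(K-1)/2}+O(\sqrt n)$, as required. ∎

*Proof of Theorem 5.* Put $\varepsilon=(\sqrt m+\sum_kn_k)/\sqrt N$, and consider three cases:

- (i) $L=1/\tau$;
- (ii) $L=\sqrt{K/\tau}$, when $K\tau\le1$;
- (iii) $L=1/\sqrt\tau$, for norms of overlapped type.

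In each case we show that the absolute cosine between $\hat W$ and $\theta$, taken as zero if $\hat W=0$, has expectation at most $C\sqrt{\varepsilon L}$. This proves the theorem, since $\operatorname{err}\ge(1-|\cos|)/2$. We may assume $\varepsilon L\le1/2$. Then $m<N$, and $b=\sqrt{\varepsilon/L}$ satisfies $b^2\le\tau$.

Let $\mathbf X$ have rows $y_i\operatorname{vec}(X_i)^\top$. Its singular values are those of a standard Gaussian matrix; call the smallest $s_{\min}$. All margins of $\langle\bar X,\hat W\rangle\mathbf X^+\mathbf 1$ equal the average margin of $\hat W$. By Jensen's inequality, its training loss is at most that of $\hat W$. Minimality and (2) give
$$\Omega(\hat W)\le|\langle\bar X,\hat W\rangle|\sqrt m/s_{\min}.$$
Choose $U=\pm\hat W/\|\hat W\|_{\rm F}$ with $\langle\bar X,U\rangle\ge0$. Since $\Omega(U)\le1$, equation (7) gives
$$\langle g,U\rangle\ge\Omega(U)-\Delta_0,\qquad\Delta_0=|\beta|+(1-s_{\min}/\sqrt N)_+,\qquad\mathbb E\Delta_0\le C\varepsilon.$$
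Put $Z^\pm=\pm b\theta+\Gamma g$. Subtracting the last inequality from $\langle Z^\pm,U\rangle\le\|Z^\pm\|_*\Omega(U)$, we obtain
$$b|\langle\theta,U\rangle|\le\Delta_0+\max_\pm(\|Z^\pm\|_*-1)_++\|g-\Gamma g\|_{\rm F}.\tag{9}$$

In case (i), take $\Gamma=I$. By (5), the middle term is at most $b^2/\tau+\sum_k\Delta_k$.

In case (ii), take $\Gamma_k=(I-b^2M_k)^{1/2}$ in every mode. By (5), the middle term is at most $\sum_k\Delta_k$. The operators $I-\Gamma$ and $H_M$ commute and satisfy $0\preceq I-\Gamma\preceq b^2H_M$. Hence
$$\mathbb E\|g-\Gamma g\|_{\rm F}^2\le b^4\operatorname{tr}(H_M^2)/N\le b^4(K/\tau+K^2)\le2b^4L^2.$$

In case (iii), $\Omega(U)\ge\|U_{(k)}\|_{\rm tr}/\sqrt{n_k}$ for some $k$. Then (9) holds with $\sqrt{n_k}\|Z^\pm_{(k)}\|_{\rm op}$ in place of $\|Z^\pm\|_*$. Use $(I-b^2M_k)^{1/2}$ in that mode and the identity elsewhere. The middle term is at most $\Delta_k$, and
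$$\|g-\Gamma g\|_{\rm F}\le b^2\|M_k\|_{\rm F}\|g_{(k)}\|_{\rm op}\le b^2L(1+\Delta_k).$$
As $k$ is random, we bound $\Delta_k$ by its sum over the $K$ deterministic choices of $\Gamma$.

In all cases, $b\,\mathbb E|\langle\theta,U\rangle|\le C(\varepsilon+b^2L)=2C\varepsilon$. Dividing by $b$ proves the claim. ∎

*Proof of Theorem 6.* Let $P_k$ be the projection onto the column space of $\theta_{(k)}$, and let $H=H_D$ with $D_k=P_k/K$. The scaled cost of $D$ is $\tau$, and
$$H\theta=\theta,\qquad0\preceq H\preceq I,\qquad\operatorname{tr}H=\tau N,\qquad\operatorname{tr}H^2=\mu N,$$
where $\mu=\tau^2+\tau(1-\tau)/K$. Put
$$t=\frac m{\tau N},\qquad\omega=\sqrt{t\mu/\tau},\qquad\delta=N^{-1/4}.$$
The hypotheses give $\tau+1/K\le t\le1/100$. Thus $n,K\ge100$ and $nK\le N^{1/50}$. It follows that
$$1/K\le\omega\le t,\qquad N^{0.98}\le\mu N\le m_*\le m.$$

Divide $\hat W$ by $\gamma$ if $\gamma$ is finite; this does not change its error. It then minimizes $|W|:=\sqrt{N/m}\,\|W\|_{\rm scaled}$ subject to $\mathbf XW\in\mathcal Z$, where $\mathbf X$ is as in the previous proof and
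$$\mathcal Z=\Big\{z\in\mathbb R^m:\frac1m\sum_i\ell(\gamma z_i)\le\ell(\gamma)\Big\}.$$
For $\gamma=\infty$, let $\mathcal Z=[1,\infty)^m$. In both cases $\mathcal Z$ is closed and convex, contains $\mathbf 1$, and lies in the half-space $\frac1m\sum_iz_i\ge1$.

*Step 1: a function of two variables.* The entries of $s$ are absolute values of standard Gaussians. Let $h\in\mathbb R^m$ be an independent standard Gaussian vector, and define
$$F(a,v)=\operatorname{dist}(as+vh,\mathcal Z)/\sqrt m,\qquad f(a,v)=\sqrt{\mathbb EF(a,v)^2}.$$
The function $f$ is convex, 1-Lipschitz and even in $v$, hence nondecreasing in $v\ge0$. Comparing $\mathcal Z$ with the half-space and with the point $\mathbf 1$ gives
$$1-\kappa a\le f(a,v)\le\sqrt{1-2\kappa a+a^2+v^2}.\tag{10}$$
We claim that
$$\partial_vf^2(a,v)\ge v\min(\gamma,1)/18\qquad\text{if }v>0\text{ and }a^2+v^2\le1/64.\tag{11}$$

Let $\Pi$ be the projection onto $\mathcal Z$, and let $x=as+vh$. Gaussian integration by parts gives
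$$\partial_vf^2=\frac{2v}m\,\mathbb E[m-\operatorname{div}\Pi(x)].$$
The integrand is nonnegative because $\Pi$ is 1-Lipschitz. By Markov's inequality, $\|x\|^2\le m/32$ with probability at least $1/2$. So it suffices to prove $m-\operatorname{div}\Pi(x)\ge m\min(\gamma,1)/18$ for such $x$. At least half of its coordinates have $|x_i|\le1/4$, which settles the case $\gamma=\infty$.

For finite $\gamma$, let $\sigma(u)=1/(1+e^{-u})$. Since $x\notin\mathcal Z$, the point $z=\Pi(x)$ satisfies
$$z_i-x_i=\nu w_i,\qquad w_i=\sigma(-\gamma z_i),$$
for a multiplier $\nu>0$. Thus $z_i=p(x_i)$, where $p$ is increasing and $p(u)-u$ is decreasing. If $p(1/2)<3/4$, then
$$z_i<3/4+(x_i-1/2)_+\le3/4+x_i^2/2,$$
and the average of the $z_i$ would be below one. Hence $p(1/2)\ge3/4$. Every coordinate with $|x_i|\le1/4$ therefore has $z_i-x_i\ge1/4$ and $z_i\ge0$.

Differentiating the equations for $z$, together with the boundary condition $w^\top dz=0$, shows that the Jacobian of $\Pi$ is
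$$J-\frac{Jww^\top J}{w^\top Jw}\preceq J,\qquad J=\operatorname{diag}\Big(\frac1{1+\gamma(z_i-x_i)\sigma(\gamma z_i)}\Big).$$
So $m-\operatorname{div}\Pi(x)\ge\frac m2\cdot\frac\gamma{8+\gamma}$, and (11) follows.

*Step 2: a reference value.* Define
$$V^2=\min\{a^2/t+b^2:\ b\ge f(a,\omega b)\}.\tag{12}$$
By (10), the choice $a=\kappa t$ and $b=\sqrt{(1-2\kappa a+a^2)/(1-\omega^2)}$ is feasible. Since $\omega\le t\le1/100$,
$$V^2\le1-\kappa^2t+2t^2\le1-0.6t.\tag{13}$$

*Step 3: Gaussian comparison.* Take $G$ independent of $s$ and $h$. For a tensor $W$, write
$$a(W)=\langle W,\theta\rangle,\quad W^\perp=W-a(W)\theta,\quad v(W)=\|W^\perp\|_{\rm F},\quad b(W)=\langle G,W^\perp\rangle/\sqrt m.$$
Abbreviate $F(W)=F(a(W),v(W))$, and likewise for $f$. As a process in $W$, the vector $\mathbf XW$ is distributed as $a(W)s+\mathbf GW^\perp$, with $\mathbf G$ an independent standard Gaussian matrix.

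We use the convex Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015); see Deng et al. (2022) for an earlier use in classification. For compact domains and continuous $\psi$, let
$$\Phi=\min_w\max_u\ u^\top\mathbf Gw+\psi(w,u),\qquad\phi=\min_w\max_u\ \|w\|u^\top h-\|u\|\langle G,w\rangle+\psi(w,u).$$
The theorem states that $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$. If the domains are convex and $\psi$ is convex–concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$.

Apply it conditionally on $s$, with $\|u\|\le1$, $w=W^\perp+\eta a(W)\theta$ and
$$\psi=a(W)\,u^\top s-\max\{u^\top z:z\in\mathcal Z,\ \|z\|\le1/\eta\}.$$
Let $\eta\downarrow0$ and then $c\downarrow0$. The inner maximum in $\Phi$ becomes the distance to $\mathcal Z$. The one in $\phi$ is at least $\sqrt m(F(W)-|b(W)|)$, and it vanishes if $F(W)\le b(W)$. For every deterministic compact set $S$ we obtain
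$$\mathbb P(\exists W\in S:\mathbf XW\in\mathcal Z)\le2\,\mathbb P(\exists W\in S:F(W)\le|b(W)|).\tag{14}$$
If $S$ is also convex, then
$$\mathbb P(\nexists W\in S:\mathbf XW\in\mathcal Z)\le2\,\mathbb P(\nexists W\in S:F(W)\le b(W)).\tag{15}$$

*Step 4: concentration.* With probability tending to one, uniformly over $|W|\le2$,
$$F(W)=f(W)+o(\delta),\qquad\sqrt{a(W)^2/t+b(W)^2}\le|W|+o(\delta).\tag{16}$$
Indeed, such tensors have $\|W\|_{\rm F}\le2\sqrt n$. For fixed $(a,v)$, the variable $F$ is therefore $O(N^{-0.48})$-Lipschitz in the underlying Gaussians. It is also $O(1)$-Lipschitz in $(a,v)$ when $\|s\|,\|h\|\le2\sqrt m$. A union bound over a grid of mesh $1/N$ proves the first estimate.

The second estimate is (6) multiplied by $N/m$. Here $\mathbb E\sum_k\Delta_k=O(N^{-0.48})$, and replacing $\langle G,W\rangle/\sqrt m$ by $b(W)$ costs $|a(W)\langle G,\theta\rangle|/\sqrt m=o(\delta)$.

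Chebyshev's inequality also gives, with probability tending to one,
$$\langle G^\perp,HG^\perp\rangle=(1+o(\delta))\tau N,\qquad\|HG^\perp\|_{\rm F}^2=(1+o(\delta))\mu N.\tag{17}$$

*Step 5: locating the solution.* Let $(a_0,b_0)$ attain (12), put $b_1=b_0+\delta$, and define
$$\tilde W=H\Big(a_0\theta+b_1\frac{\sqrt m}{\tau N}G^\perp\Big).$$
By Lemma 1 and (17),
$$|\tilde W|\le V+\delta+o(\delta),\quad a(\tilde W)=a_0,\quad v(\tilde W)=\omega b_1+o(\delta),\quad b(\tilde W)=b_1+o(\delta).$$
Since $f(a_0,\omega b_1)\le b_0+\omega\delta\le b_1-\delta/2$, estimate (16) gives $F(\tilde W)\le b(\tilde W)$. Applying (15) to $S_1=\{W:|W|\le V+2\delta\}$ shows that every solution $\hat W$ lies in $S_1$, with probability tending to one.

Now let
$$S_2=\{W\in S_1:a(W)^2/t+f(W)^2\ge(V+4\delta)^2\}.$$
By (16), no $W\in S_2$ has $F(W)\le|b(W)|$. By (14), with probability tending to one, $S_2$ contains no feasible tensor. For every solution, $a=a(\hat W)$ and $v=v(\hat W)$ therefore satisfy, for large $N$,
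$$a^2/t+f(a,v)^2\le V^2+9\delta\le1-t/2.\tag{18}$$
The last inequality uses (13) and $t\ge N^{-1/50}$. In particular, $|a|\le\sqrt t$ and $f(a,v)\le1-t/4$. By (10), $a\ge t/4$.

Suppose $v>2\omega$, and put $b=f(a,\omega)$. Then $b\le1$, so $f(a,\omega b)\le b$ and $(a,b)$ is feasible in (12). Since $a^2+4\omega^2\le1/64$, we may integrate (11) from $\omega$ to $2\omega$. Together with (18), this gives
$$V^2\le a^2/t+f(a,\omega)^2\le V^2+9\delta-\omega^2\min(\gamma,1)/12.$$
This is impossible for large $N$, because $\omega^2\min(\gamma,1)\ge N^{-0.14}$. Hence $v\le2\omega$, and
$$\operatorname{err}(\hat W)\le\frac v{\pi a}\le\frac{8\omega}{\pi t}=\frac8\pi\sqrt{\frac{\mu N}m}\le3\sqrt{\frac{m_*}m}.\qquad∎$$
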